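# Online Assortment and Price Optimization at Every Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller meets $T$ buyers in sequence and shows each at most $K$ of $N$ items, at prices of its choice. Purchases follow a multinomial logit model whose base utilities and price sensitivities are linear in $d$-dimensional features. The unknown parameter has norm at most $W$, and all sensitivities are at least $L_0$. We determine the minimax regret up to logarithmic factors, including its dependence on $W$. For $T\ge d^2W^2$ and unrestricted $N$, it is $d\sqrt{WT}/L_0$ when $K=1$ and $(d+\sqrt{dW})\sqrt T/L_0$ for every $K\ge2$. A polynomial-time algorithm attains both rates against adaptively chosen features, and no term of its regret bound is exponential in any parameter. Optimistic policies, in contrast, can suffer linear regret for exponentially many rounds. For small catalogs we improve the best known rate from $W\sqrt{dT\log N}/L_0$ to $\sqrt{WdT\log N}/L_0$.

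## 1 INTRODUCTION

Erginbas et al. (2025) introduced the problem of learning which items to display and what to charge for them under a contextual multinomial logit (MNL) model. They proved a regret bound of $\widetilde O(d\sqrt{KT}/L_0)$ and a lower bound of $\Omega(d\sqrt T/L_0)$. Their main obstacle was the curvature constant $\kappa$ of the likelihood, which is exponential in $1/L_0$. They removed it by assuming independent, nondegenerate features and a parameter of norm at most one.

The norm bound is a real restriction on the market. A buyer's willingness to pay is a mean valuation plus noise of scale at most $1/L_0$. Let $A$ be the ratio of the largest mean valuation to this scale. Unit norm forces $A\le1$, so the noise is as large as the valuations. When features predict willingness to pay well, $A$ is large, and it can be as large as the norm $W$. For general $W$, the analysis of Erginbas et al. loses a factor $e^W$, and the best later bound loses a factor $W$ (Zhang et al., 2026). With fixed prices, logit bandits can need exponentially many rounds before they learn anything (Dong et al., 2019).

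We find the correct dependence on $A$. Control of prices removes the exponential phase altogether, and a second display slot changes the minimax rate.

### 1.1 Overview of Our Algorithm

Whenever an item is poorly understood, the algorithm offers it alone, at a price where the predicted purchase probability is a constant. The answer is informative however wrong the prediction is. At most $\widetilde O(d^2)$ rounds are spent on these *probes*.

In the other rounds, near-optimal prices may lose only about one buyer in $A$. With one slot, these rare refusals carry all the information. With two slots, every purchase also compares two items. We therefore apply confidence bonuses only to *differences* between items. The common level of utility is learned by randomizing a single scalar, which costs a factor $\sqrt d$ instead of $d$.

Unequal price sensitivities make this separation delicate. The common level changes the ranking of the items, and one very sensitive item can absorb nearly all demand and suppress every comparison. We show that the estimated cost of an exploratory offer gives a lower bound on its information, and we sample offers in inverse proportion to that cost.

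### 1.2 Our Contributions

- *Regret upper bound:* For $K\ge2$, Algorithm 2 has regret $\widetilde O\big(((d+\sqrt{dA})\sqrt T+Ad^2)/L_0\big)$. For $K=1$ the leading term is $d\sqrt{AT}/L_0$. Features may be adversarial, and the bound does not depend on $N$ (Theorem 4.1).
- *Regret lower bound:* Both leading terms are optimal up to logarithms (Theorem 4.3).
- *Small catalogs:* For features fixed in advance, the leading term $\widetilde O(\sqrt{dAT\log N}/L_0)$ is attainable for every $K$, again with a polynomial additive term (Theorem 4.2).
- *Failure of optimism:* Policies that never post low prices, including optimistic ones, can have linear regret up to an exponential horizon (Theorem 4.4).

**Remark 1.1.** We do not claim that the additive terms or the logarithmic factors are optimal. The policy for small catalogs is not claimed to run in polynomial time.

### 1.3 Related Works

Table 1 compares leading terms in the worst case $A=W$.

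| | Upper bound | Lower bound |
|---|---|---|
| Erginbas et al. (2025), $W=1$ | $d\sqrt{KT}/L_0$ | $d\sqrt T/L_0$ |
| Zhang et al. (2026), elimination | $W\sqrt{dT\log N}/L_0$ | $\sqrt{dT}$ |
| Zhang et al. (2026), Thompson sampling (Bayesian regret) | $Wd\sqrt T/L_0$ | |
| This paper, $K=1$ | $d\sqrt{WT}/L_0$ | $d\sqrt{WT}/L_0$ |
| This paper, $K\ge2$ | $(d+\sqrt{dW})\sqrt T/L_0$ | $(d+\sqrt{dW})\sqrt T/L_0$ |
| This paper, small catalogs | $\sqrt{WdT\log N}/L_0$ | $\sqrt{WdT}/L_0$ if $W\ge64\log(eK)$ |

*Table 1: Leading terms of the regret. Logarithmic factors other than $\log N$ are omitted.*

**Joint Assortment and Pricing.** Miao and Chao (2021) studied the problem without features. The two papers in Table 1 are the closest to ours, and we use their model. The static optimization in Section 3 is known (Wang, 2012; Erginbas et al., 2025).

**Logistic and MNL Bandits.** For fixed prices, Lee and Oh (2025) obtain leading terms that scale with the variance of the revenue, with $\kappa$ confined to lower-order terms. They and Faury et al. (2022) trigger warm-up rounds on demand, as we do. Our estimator is an online Newton step (Hazan et al., 2007) with uncertainty weights like those of He et al. (2022). Bonuses on differences come from dueling bandits (Saha, 2021). Sampling inversely to estimated cost comes from Abe and Long (1999) and Foster and Rakhlin (2020). Theorem 4.4 adapts the hard instances of Dong et al. (2019) and Jun et al. (2021).

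**Dynamic Pricing.** Our probes are a noisy counterpart of the ellipsoid cuts of Cohen et al. (2020), who obtain regret $\widetilde O(d^2)$ for one item without noise. Xu and Wang (2024) learn contextual price sensitivities for one item by random price perturbations, and we borrow that device.

## 2 PROBLEM DEFINITION

**Notation:** We write $\|z\|_V^2=z^\top Vz$ and $z^{\otimes2}=zz^\top$. The letters $c,C$ denote positive absolute constants that may change from line to line.

In round $t$ the seller sees features $x_{ti}\in\mathbb R^d$ with $\|x_{ti}\|\le1$, for $i\in[N]$. They may depend on the entire past. For an unknown $\theta^*=(\psi^*,\phi^*)\in\mathbb R^{2d}$, let
$$\alpha_{ti}=\langle\psi^*,x_{ti}\rangle,\qquad \beta_{ti}=\langle\phi^*,x_{ti}\rangle,\qquad z_{ti}(p)=(x_{ti},-p\,x_{ti}).$$
The utility of item $i$ at price $p$ is $u_{ti}(p)=\langle\theta^*,z_{ti}(p)\rangle=\alpha_{ti}-\beta_{ti}p$.

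An *offer* $o$ consists of a set $S$ of at most $K$ items and real prices $(p_i)_{i\in S}$. The buyer takes nothing (option $0$), or takes item $i\in S$, with probabilities
$$q_0=\frac1{1+\sum_{k\in S}e^{u_{tk}(p_k)}},\qquad q_i=q_0\,e^{u_{ti}(p_i)}.$$
The seller makes an offer $o_t$ and observes the choice $i_t$. With $R_t(o)=\sum_{i\in S}p_iq_i$ and $R_t^*=\max_oR_t(o)$, the regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\big(R_t^*-R_t(o_t)\big).$$

**Assumption 2.1.** For some $1\le A\le W$ and $L_0>0$, and for all $t$ and $i$,
$$\|\theta^*\|\le W,\qquad \beta_{ti}\ge L_0,\qquad |\alpha_{ti}|/\beta_{ti}\le A/L_0 .$$

The first two conditions imply the third with $A=W$, so the third costs no generality.

Our algorithm is given a crude bound $M\ge\max\{10,d,K,T,W,1/L_0\}$. We put $\Lambda=\log M$, and $\widetilde O$ hides powers of $\Lambda$. The algorithm is also given a price $\underline p\in[-A/L_0,0]$ such that $u_{ti}(\underline p)\ge-1$ for all $t,i$, and it never charges less than $\underline p$. The choice $\underline p=-A/L_0$ is always valid. The choice $\underline p=0$ is valid if all $\alpha_{ti}\ge-1$, for example if valuations are nonnegative or $W=1$. Remark D.1 shows that negative prices cannot be avoided in general.

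## 3 ASSORTMENT AND PRICE OPTIMIZATION

Fix a round and drop its index. The *score* of item $i$ at *level* $B$ is
$$w_i(B)=\max_p\,(p-B)e^{u_i(p)}=e^{\alpha_i-1-\beta_iB}/\beta_i .$$
The maximum is attained at $p=B+1/\beta_i$.

**Proposition 3.1 (Optimal offers).** Suppose all $\beta_i>0$. For every offer $o$ and every $B$,
$$R(o)-B=q_0\Big(\sum_{i\in S}(p_i-B)e^{u_i(p_i)}-B\Big).\tag{1}$$
The value $R^*$ is the unique solution of $B=\max_{|S|\le K}\sum_{i\in S}w_i(B)$. It is attained by a maximizing set at prices $R^*+1/\beta_i$. Moreover,
$$0<R^*\le\max_i(\alpha_i/\beta_i)_++(1+\log K)\max_i(1/\beta_i).\tag{2}$$

*Proof.* Identity (1) follows from $q_0+\sum_iq_i=1$. It shows that some offer earns at least $B$ exactly when $\max_S\sum_{i\in S}w_i(B)\ge B$. This maximum is positive, continuous and decreasing in $B$. When $B$ equals the right side of (2), every score is at most $B/K$. ∎

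Thus $R^*_t\le2\Lambda A/L_0$, and an offer with prices at least $\underline p$ has regret at most $3\Lambda A/L_0$.

## 4 ONLINE LEARNING

### 4.1 Weighted Newton Steps for Multinomial Logistic Regression

Set $\rho^2=4000\,d\Lambda$, $\tilde\theta_1=0$ and $V_1=I/M^2$. The *width* of a vector $z$ in round $t$ is
$$|z|_t=\rho\,\|z\|_{V_t^{-1}}.$$
The estimate $\hat\theta_t$ is the projection of $\tilde\theta_t$, in the $V_t$-norm, onto the set of parameters under which
$$1/M\le\beta_{ti}\le M,\qquad\alpha_{ti}\le M,\qquad u_{ti}(\underline p)\ge-1\qquad\text{for all }i.\tag{3}$$
This set is a polyhedron containing $\theta^*$. Hats mark quantities computed from $\hat\theta_t$. We write $\hat\sigma_i=1/\hat\beta_i$, and $\hat R$ for the estimated optimal revenue.

After an offer, let $Z_i=z_{ti}(p_i)$ for the offered items and $Z_0=0$. Define
$$\omega_t=\frac1{\max\{1,\,4\max_i|Z_i|_t\}},\qquad g_t=\omega_t\big(Z_{i_t}-\mathbb E_{\hat q}Z\big),\qquad H_t=\omega_t^2\operatorname{Cov}_{\hat q}(Z),$$
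and update
$$V_{t+1}=V_t+H_t,\qquad\tilde\theta_{t+1}=\hat\theta_t+3V_{t+1}^{-1}g_t.\tag{4}$$

### 4.2 Algorithm

Algorithm 1 builds a random exploratory offer for a level $B\ge\hat R$. It mixes a greedy set and an optimistic set, slot by slot.

> **Algorithm 1: Random offer at level $B$**
>
> 1. Let $z_i=z_{ti}(B+\hat\sigma_i)$, $y_i=(0,-\hat\sigma_ix_{ti})$ and $\hat w_i=\hat w_i(B)$. Call $i$ *active* if $\langle\hat\theta_t,z_i\rangle\ge-4\Lambda$.
> 2. Let $S$ be the $K$ active items with the largest $\hat w_i$ (all active items, if there are fewer). Let $\star\in S$ have the largest $\hat w_i$. For $i\in S$ put $\pi_i=\hat w_i/\sum_{k\in S}\hat w_k$, and let $\bar z=\sum_{i\in S}\pi_iz_i$.
> 3. Give each active item the bonus $\gamma_i=|z_i-\bar z|_t+\mathbf 1\{i\ne\star\}\,|y_i|_t^2$. Let $S'$ be the $|S|$ active items with the largest $\hat w_ie^{\gamma_i}$. Fix a bijection $i\mapsto i'$ from $S$ to $S'$ that is the identity on $S\cap S'$.
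> 4. Let $\epsilon=1-\sum_{i\in S'}\hat w_i/B$. The level is *admissible* if $\epsilon\le1/4$.
> 5. Independently for each slot $i\in S$, choose $k\in\{i,i'\}$ and a sign uniformly at random. Offer item $k$ at price $B+(1\pm\sqrt\epsilon)\hat\sigma_k$.

If no item is active, both sets are empty and $\epsilon=1$. The *greedy offer* is the set $S$ of level $\hat R$, at prices $\hat R+\hat\sigma_i$.

> **Algorithm 2: Probe and Compare**
>
> Set $\eta=1/(1000\Lambda)$. In each round $t$:
>
> 1. Compute $\hat\theta_t$.
> 2. *Probe.* If some item $i$ and price $p\in\{(\hat\alpha_i+1)/\hat\beta_i,\ (\hat\alpha_i+2)/\hat\beta_i\}$ satisfy $|z_{ti}(p)|_t>\eta$, offer $i$ alone at price $p$.
> 3. *Sell.* Otherwise let $s=\max_i\hat\sigma_i$ and $P=s+\hat R$. Let $a=s$ if $K\ge2$ and $a=P$ if $K=1$. Put
> $$\zeta_0=\sqrt{s(d^2a+dP)/T},\qquad\zeta_j=2^j\zeta_0 .$$
> For $1\le j\le\Lambda$, run Algorithm 1 at level $\hat R+\zeta_j$ (called level $j$), obtaining $\epsilon_j$. Play the random offer of each admissible level $j$ with probability $\nu_j=\zeta_0/(6s\epsilon_j)$. With the remaining probability, play the greedy offer.
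> 4. Observe $i_t$ and apply (4).

Lemma A.3 shows that $\nu_j\le2^{-j}$, so step 3 is well defined. A round requires one convex quadratic program, one monotone scalar equation, and $O(\Lambda N(d^2+\log N)+d^3)$ further operations. The algorithm uses $A$, $W$ and $L_0$ only through $M$ and $\underline p$.

### 4.3 Regret Analysis

Define
$$\Gamma=\begin{cases}d\sqrt A&\text{if }K=1,\\ d+\sqrt{dA}&\text{if }K\ge2.\end{cases}$$

**Theorem 4.1.** Under Assumption 2.1, for every horizon $T$, Algorithm 2 satisfies
$$\mathcal R_T\le\frac C{L_0}\Big(\Lambda^{5/2}\,\Gamma\sqrt T+\Lambda^5Ad^2\Big).$$

*Proof.* (Sketch) The weight $\omega_t$ keeps the confidence ellipsoid valid when a probe is badly mispriced. Every probe increases $\log\det V_t$ by $\widetilde\Omega(1/d)$, which bounds their number. In a selling round, each level costs at most $\zeta_0$ in estimated revenue. If $R_t^*$ exceeds $\hat R$ by much more than $\zeta_0$, then some level has a large error in the common utility or large bonuses on differences. Its offer measures the first with information proportional to $1/P$, and the second with information proportional to $1/a$. Both totals are bounded over time. Appendix A gives the full proof. ∎

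For $W=1$, the regret is $\widetilde O(d\sqrt T/L_0)$ at every horizon, since this bound is trivial when $T\le d^2$. No distributional assumption on the features is needed.

For valuations in $[0,1]$, noise scale $\sigma=1/L_0\le1$ and $K\ge2$, the regret is
$$\widetilde O\big(\sigma d\sqrt T+\sqrt{\sigma dT}+d^2\big).$$
When $\sigma\le1/T$, this is $\widetilde O(d^2)$, as for noiseless ellipsoid pricing.

### 4.4 Extension to Small Catalogs

Probes can also be combined with the layered elimination scheme of Auer (2002), which Zhang et al. (2026) applied to this problem.

**Theorem 4.2.** Suppose Assumption 2.1 holds with $A$ and $L_0$ known, and the features are fixed in advance. Let $\iota=\log(NM)$. For every $K$, there is a policy with
$$\mathcal R_T\le\frac C{L_0}\Big(\Lambda^{3/2}\sqrt{dAT\iota}+\Lambda^5\iota^2Ad^4\Big).$$

The policy and the proof are in Appendix B.

### 4.5 Regret Lower Bounds

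**Theorem 4.3.** Let $d\ge3$, $1\le A\le W$, $L_0\le W/4$ and $T\ge d^2A$. For every policy, each of the following holds on some instance satisfying Assumption 2.1:

- (a) $\mathcal R_T\ge c\,d\sqrt T/L_0$, for any $K$, with $N=K2^{d-1}$;
- (b) $\mathcal R_T\ge c\,d\sqrt{AT}/L_0$, if $K=1$, with $N=2^{d-1}$;
- (c) $\mathcal R_T\ge c\sqrt{dAT}/L_0$, if $A\ge64\log(eK)$, with $N=2K$.

In these instances the features are fixed in advance, valuations are nonnegative, and $\phi^*$ may be revealed to the seller.

*Proof.* (Sketch) An entropy inequality for the revenue shows that a policy with low regret loses only $O(T/A)$ sales. This limits its information, and Assouad's method gives the bounds. Appendix C gives the full proof. ∎

If $A<64\log(eK)$, the bound in (a) is at least the expression in (c) divided by $8\sqrt{\log(eK)}$. So for $d\ge3$, $L_0\le W/4$ and $T\ge d^2A^2$, **the minimax regret over unrestricted catalogs is $\Gamma\sqrt T/L_0$ up to logarithmic factors.**

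The next result shows why probes are needed.

**Theorem 4.4.** Let $W\ge1$, $L_0\le W/4$ and $0<p_{\min}\le1/(4L_0)$. Suppose that
$$8KT\le\exp\big(\min\{(d-1)/16,\ Wp_{\min}/8\}\big).$$
There is a family of instances with $\psi^*=0$ and $A=1$ that has the following property. Suppose that on each of them, with probability at least $1/2$, a policy never posts a price below $p_{\min}$. Then on one of them $\mathcal R_T\ge T/(20L_0)$.

The proof is in Appendix D. All these instances have $R^*\ge1/(4L_0)$.

Consider a policy that maximizes revenue under valid upper bounds on the utilities, or jointly over offers and a valid confidence set. Its optimistic value is at least $R^*$. It never posts a price below that value, because by (1) dropping such an item would raise the value. The theorem therefore applies with $p_{\min}=1/(4L_0)$. Adding the initial prices in $[1,2]$ used by Erginbas et al. only changes $p_{\min}$ to $\min\{1,1/(4L_0)\}$. On the same instances, Algorithm 2 has regret $\widetilde O(d\sqrt T/L_0)$ with nonnegative prices.

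## 5 CONCLUSION

We determined how the regret of joint assortment and pricing depends on the ratio $A$ of valuations to noise. With one slot, the costs of selecting items and of observing few refusals multiply. With two or more slots, they add. In both cases the freedom to lower prices replaces an exponential initial phase by $\widetilde O(d^2)$ probes. The exact minimax regret at short horizons remains open.

## A Proof of Theorem 4.1 (Regret Upper Bound for Algorithm 2)

We state six lemmas, deduce the theorem, and then prove the lemmas. Write
$$\delta_t=\theta^*-\hat\theta_t,\qquad h_t=\delta_t^\top H_t\delta_t,\qquad\ell_t=\operatorname{tr}(V_t^{-1}H_t).$$
Call round $t$ *good* if $\|\theta^*-\tilde\theta_r\|_{V_r}\le\rho$ for all $r\le t$. This is determined before the round begins. Projection does not increase the distance to $\theta^*$, so in a good round $|\langle\delta_t,z\rangle|\le|z|_t$ for all $z$. We often drop the index $t$.

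**Lemma A.1 (Exponential tilts).** Let $q'\propto qe^f$ be distributions with $|f|\le\lambda$. Then probabilities under $q$ and $q'$ agree within a factor $e^{2\lambda}$, and so do variances. If $\lambda\le1/4$, then for every function $\varphi$,
$$|\mathbb E_{q'}\varphi-\mathbb E_q\varphi|\le2\sqrt{\operatorname{Var}_q\varphi\cdot\operatorname{Var}_qf},\qquad\mathrm{KL}(q\|q')\le\operatorname{Var}_qf.$$

**Lemma A.2 (Accuracy).** In a selling round, at any level $B\ge\hat R$:

- (a) $|z_{ti}(p)|_t\le\eta(3+2|\hat u_i(p)|)$ and $|y_i|_t\le2\eta\le1/1000$ for all $i$ and $p$.
- (b) Active items have $|z_i|_t\le1/100$ and $\gamma_i\le1/40$. For $i\in S$ we have $e^{-1/40}\hat w_i\le\hat w_{i'}\le\hat w_i$.

If the round is also good, then:

- (c) $w_i(B)\le\hat w_i\exp\big(\langle\delta,z_i\rangle+\langle\delta,y_i\rangle^2\big)$ for all $i$. Any set of at most $K$ inactive items has total true score at most $\zeta_0$.
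- (d) $\zeta_0\le C\sqrt\Lambda\,\Gamma/(L_0\sqrt T)$.

**Lemma A.3 (Cost of exploration).** In a selling round, let $j\ge1$ be any integer whose level $B=\hat R+\zeta_j$ is admissible. Every realization $o$ of its offer satisfies
$$\frac{\zeta_j}{2\epsilon_j}\le\hat q_0B\le3s,\qquad\hat R-\hat R(o)\le6s\epsilon_j.\tag{5}$$
Consequently $\nu_j\le2^{-j}$, $\zeta_j\le3s/2$ and $j\le\Lambda$. The greedy offer satisfies $\hat R-\hat R(o)\le\zeta_0$. All these offers have $\omega_t=1$, and the variance of their realized revenue under $\hat q$ is at most $7sP$.

**Lemma A.4 (Estimation).** We always have $\sum_t\ell_t\le36d\Lambda$, and there are at most $Cd^2\Lambda^2/\eta^2$ probes. With probability at least $1-1/M$, all rounds are good. Also $\mathbb E\sum_{t\text{ good}}h_t\le\rho^2+1$.

For a given level, define
$$Q_0=\sum_{i\in S}\pi_i\big(z_i^{\otimes2}+\epsilon\,y_i^{\otimes2}\big),\qquad Q_1=\sum_{i\in S}\pi_i\big((z_{i'}-\bar z)^{\otimes2}+\epsilon\,\mathbf 1\{i'\ne\star\}\,y_{i'}^{\otimes2}\big).$$

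**Lemma A.5 (Information).** In a selling round, the random offer of an admissible level $j$ satisfies
$$\mathbb E[H_t\mid j]\succeq\frac{c\,\zeta_j}{\epsilon_jP}\,Q_0,\qquad\mathbb E[H_t\mid j]\succeq\frac{c\,\zeta_j}{\epsilon_ja}\,Q_1.$$

**Lemma A.6 (Detection).** In a good selling round, suppose $R^*\ge\hat R+2\zeta_j$ for some $j\ge1$. Then level $j$ is admissible, and
$$\delta^\top Q_0\delta+\rho^2\operatorname{tr}(V_t^{-1}Q_1)\ge\epsilon_j^2/16.$$

**Proof of the theorem.** Fix a good selling round, and let $\mathbb E_t$ average over the choice of offer. Decompose
$$R^*-R(o)=(R^*-\hat R)+(\hat R-\hat R(o))+(\hat R(o)-R(o)).$$
The definition of $\zeta_0$ gives
$$sP\le T\zeta_0^2/d,\qquad sa\le T\zeta_0^2/d^2.\tag{6}$$

*First term.* Suppose $R^*-\hat R\ge4\zeta_0$, and choose $j\ge1$ with $2\zeta_j\le R^*-\hat R<4\zeta_j$. By Lemmas A.6 and A.3, level $j$ is admissible and is played with probability $\nu_j$. Lemmas A.5 and A.6 give
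$$\mathbb E_t\big[Ph_t+a\rho^2\ell_t\big]\ge c\,\nu_j\,\frac{\zeta_j}{\epsilon_j}\,\epsilon_j^2=\frac{c\,\zeta_0\zeta_j}{6s}.$$
Hence in all cases, by (6),
$$R^*-\hat R\le4\zeta_0+\frac{CT\zeta_0}d\,\mathbb E_t[h_t+\Lambda\ell_t].$$

*Second term.* By Lemma A.3, its mean is at most $\zeta_0+\sum_j6s\epsilon_j\nu_j\le(1+\Lambda)\zeta_0$.

*Third term.* By Lemmas A.1 and A.3 and by (6), it is at most $2\sqrt{7sPh_t}\le3\zeta_0(1+Th_t/d)$.

Adding the three bounds gives
$$\mathbb E_t[R^*-R(o)]\le C\zeta_0\Big(\Lambda+\frac Td\,\mathbb E_t[h_t+\Lambda\ell_t]\Big).$$
By Lemmas A.2(d) and A.4, good selling rounds contribute at most $C\Lambda^{5/2}\Gamma\sqrt T/L_0$ in total. There are at most $Cd^2\Lambda^4$ probes, and the expected number of rounds that are not good is at most $T/M\le1$. Each of these rounds costs at most $3\Lambda A/L_0$. ∎

### A.1 Proofs for Technical Lemmas

**Proof of Lemma A.1.** The density ratio is $e^f/\mathbb E_qe^f$, and a variance is the minimum of the second moment over all centers. This gives the first claim. Next,
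$$\mathbb E_{q'}\varphi-\mathbb E_q\varphi=\operatorname{Cov}_q(\varphi,e^f)/\mathbb E_qe^f,$$
where $\operatorname{Var}_qe^f\le e^{1/2}\operatorname{Var}_qf$ and $\mathbb E_qe^f\ge e^{-1/4}$. Finally, $\mathrm{KL}(q\|q')=\log\mathbb E_qe^{f-\mathbb E_qf}$, and $e^x\le1+x+x^2$ for $x\le1$. ∎

**Proof of Lemma A.2.** (a) Let $z^{(1)},z^{(2)}$ be the vectors of item $i$ at its two probe prices, where the estimated utility is $-1$ and $-2$. Both have width at most $\eta$. Since $z_{ti}(p)$ is affine in $\hat u=\hat u_i(p)$,
$$z_{ti}(p)=(2+\hat u)z^{(1)}-(1+\hat u)z^{(2)},\qquad y_i=z^{(2)}-z^{(1)}.$$

(b) By (2) and (3), $\hat R\le2M^2$. Also $\hat w_i(B)\le\hat w_i(\hat R)\le\hat R$, so $e^{\langle\hat\theta,z_i\rangle}=\hat\beta_i\hat w_i\le M^4$. Active items therefore have $|\langle\hat\theta,z_i\rangle|\le4\Lambda$. Part (a) gives $|z_i|_t\le10\Lambda\eta=1/100$, and the bound on $\gamma_i$ follows. If $i'\ne i$, then $i\in S\setminus S'$ and $i'\in S'\setminus S$. The two selection rules then give $\hat w_{i'}\le\hat w_i\le\hat w_{i'}e^{\gamma_{i'}}$.

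(c) Let $\xi_i=\beta_i\hat\sigma_i-1=-\langle\delta,y_i\rangle$, so that $|\xi_i|\le2\eta$. Direct substitution gives
$$w_i(B)=\hat w_i\exp\big(\langle\delta,z_i\rangle+\xi_i-\log(1+\xi_i)\big),$$
and $\xi-\log(1+\xi)\le\xi^2$ for $|\xi|\le1/2$. For an inactive item, $\hat u=\langle\hat\theta,z_i\rangle<-4\Lambda$. By (a),
$$w_i(B)\le s\exp\big(\hat u+\eta(3+2|\hat u|)+4\eta^2\big)\le s/M^3.$$
Finally, $Ks/M^3\le s/\sqrt T\le\zeta_0$.

(d) We have $\hat\sigma_i=(1+\xi_i)/\beta_i$, so $s\le2/L_0$. At the price $\hat\alpha_i/\hat\beta_i$, part (a) shows that the true utility is at least $-3\eta$. Hence $\hat\alpha_i/\hat\beta_i\le(A+1)/L_0$. Now (2) gives $P\le C\Lambda A/L_0$. Substitute these bounds into the definition of $\zeta_0$. ∎

**Proof of Lemma A.3.** Write $\epsilon=\epsilon_j$ and $x=\pm\sqrt\epsilon$. An item $k$ priced at $p=B+(1+x)\hat\sigma_k$ satisfies
$$(p-B)e^{\hat u_k(p)}=\hat w_k(1+x)e^{-x}\ge(1-\epsilon)\hat w_k.$$
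Since $\hat w_i\ge\hat w_{i'}$, these terms sum over the offer to at least $(1-\epsilon)^2B\ge(1-2\epsilon)B\ge B/2$. By (1),
$$\zeta_j\le B-\hat R(o)\le2\epsilon\hat q_0B.$$
Every markup $p-B$ is at most $3s/2$, so $\sum_ke^{\hat u_k(p_k)}\ge B/(3s)$. Thus $\hat q_0B\le3s$, which proves (5). It follows that $\zeta_j\le6s\epsilon\le3s/2$ and $\nu_j\le2^{-j}$. Since $\zeta_0\ge s/\sqrt T$, we also get $j\le\log_2(1.5\sqrt M)\le\Lambda$.

The greedy offer is the estimated optimum with its inactive items removed. Their estimated scores total at most $Ks/M^4\le\min\{\zeta_0,s\}$. By (1), the loss is at most $\zeta_0$. Also $1/\hat q_0\ge1+(\hat R-s)/s$, so $\hat q_0\hat R\le s$.

For all these offers, the second moment of the revenue about the level $B$ is at most
$$\hat q_0B^2+9s^2/4\le7sP,$$
because $B\le3P/2$. Every offered vector has width at most $1/100+1/2000$, so $\omega_t=1$. ∎

**Proof of Lemma A.4.** By (3) and Lemma A.3, all prices lie in $[\underline p,3M^2]$. Hence $\|Z_i\|^2\le M^5$ and $\log(\det V_{T+1}/\det V_1)\le18d\Lambda$. The weight ensures that $\omega_t\|Z_i\|_{V_t^{-1}}\le1/(4\rho)$, so $\ell_t\le1$. Therefore
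$$\ell_t\le2\log(1+\ell_t)\le2\log(\det V_{t+1}/\det V_t),$$
and $\sum_t\ell_t\le36d\Lambda$. In a probe, $\hat q_0(1-\hat q_0)\ge1/10$ and $\omega_t|Z_i|_t\ge\eta$. So $\ell_t\ge\eta^2/(10\rho^2)$, which bounds the number of probes.

Let $D_t=\|\theta^*-\tilde\theta_t\|_{V_t}^2$ and $X_t=\langle\delta_t,g_t\rangle$. Expanding (4) gives
$$D_{t+1}\le D_t+h_t+U_t,\qquad U_t=-6X_t+9\|g_t\|^2_{V_t^{-1}}.\tag{7}$$

Condition on the offer in a good round. Put $f_i=\omega_t\langle\delta_t,Z_i\rangle$. Then $|f|\le1/4$, $h_t=\operatorname{Var}_{\hat q}f$ and $X_t=f_{i_t}-\mathbb E_{\hat q}f$. Let $m(\lambda)$ be the mean of $f$ under the distribution proportional to $\hat qe^{\lambda f}$. Its derivative is the variance of $f$ under that distribution, so $m$ is nondecreasing. The true choice distribution corresponds to $\lambda=1/\omega_t\ge1$. By Lemma A.1,
$$\mathbb EX_t=m(1/\omega_t)-m(0)\ge m(1)-m(0)\ge0.6\,h_t.$$

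We also have $q_i\le9\hat q_i$ for every option. In a probe this holds because both estimated probabilities exceed $1/9$. In a selling round it follows from $\omega_t=1$ and Lemma A.1. Hence $\mathbb EX_t^2\le9h_t$ and $\mathbb E\|g_t\|^2_{V_t^{-1}}\le9\ell_t$. Using $\|g_t\|_{V_t^{-1}}\le1/(2\rho)$, we obtain
$$|U_t|\le4,\qquad\mathbb EU_t\le-3.6h_t+81\ell_t,\qquad\mathbb EU_t^2\le648h_t+\ell_t.$$
The inequality $e^x\le1+x+x^2$ now gives
$$\mathbb E\exp\big((U_t+2h_t-82\ell_t)/500\big)\le1.$$

By Ville's inequality, with probability at least $1-1/M$, every partial sum of $U_t+2h_t-82\ell_t$ over good rounds is at most $500\Lambda$. On that event, (7) and induction on $n$ give
$$D_{n+1}+\sum_{t\le n}h_t\le1+82\cdot36\,d\Lambda+500\Lambda\le\rho^2,$$
so all rounds are good. Off that event, use $h_t\le1/16$ in good rounds and $T\le M$. ∎

**Proof of Lemma A.5.** Write $\zeta=\zeta_j$ and $\epsilon=\epsilon_j$. The item placed in slot $i$ has estimated choice probability at least
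$$\hat q_0\,\frac{e^{-1/2-1/40}\,\hat w_i}{s}\ \ge\ \frac{\hat q_0B}{3s}\,\pi_i\ \ge\ \frac{\zeta}{6\epsilon s}\,\pi_i.$$
Here we used Lemma A.2(b), then $\sum_{k\in S}\hat w_k\ge3B/4$, and then (5). Also $\hat q_0\ge\zeta/(2\epsilon B)$.

Fix $v\in\mathbb R^{2d}$, and let $F_i$ be the inner product of $v$ with the vector offered in slot $i$. For every realization,
$$v^\top H_tv\ \ge\ \frac\zeta{6\epsilon}\min_{b\in\mathbb R}\Big[\frac{b^2}B+\sum_{i\in S}\frac{\pi_i(F_i-b)^2}s\Big]\ \ge\ \frac\zeta{6\epsilon}\max\Big\{\frac{\operatorname{Var}_\pi F}s,\ \frac{\sum_i\pi_iF_i^2}{3P}\Big\}.\tag{8}$$
The last step uses $F_i^2\le(B+s)\big(b^2/B+(F_i-b)^2/s\big)$ and $B+s\le3P$.

Since $\mathbb EF_i^2\ge\frac12\big(\langle v,z_i\rangle^2+\epsilon\langle v,y_i\rangle^2\big)$, inequality (8) gives the bound for $Q_0$.

For $Q_1$, put $m_i=\mathbb EF_i=\langle v,z_i+z_{i'}\rangle/2$ and $r_i=\langle v,z_{i'}-z_i\rangle/2$. Let $\bar m,\bar r$ be their averages under $\pi$. Then
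$$\langle v,z_{i'}-\bar z\rangle=(m_i-\bar m)+r_i+\bar r,\qquad\operatorname{Var}F_i\ge r_i^2+\tfrac\epsilon2\langle v,y_{i'}\rangle^2.$$
If $i'=\star$, then $i=\star$ and $r_i=0$. Therefore
$$v^\top Q_1v\le3\operatorname{Var}_\pi m+6\sum_{i:\,i'\ne\star}\pi_i\operatorname{Var}F_i.\tag{9}$$

If $K=1$, there is one slot, and the right side of (9) is at most $6\,\mathbb EF_\star^2$. The second term in (8) gives the claim with $a=P$.

If $K\ge2$, independence of the slots gives
$$\mathbb E\operatorname{Var}_\pi F=\operatorname{Var}_\pi m+\sum_{i\in S}\pi_i(1-\pi_i)\operatorname{Var}F_i.$$
We claim that every slot in the sum in (9) has $\pi_i\le2/3$. If $i\ne\star$, then $\pi_i\le1/2$. If $i=\star\ne i'$, then an active item lies outside $S$, so $|S|=K\ge2$. Any other $k\in S$ then has $\hat w_k\ge\hat w_{i'}\ge e^{-1/40}\hat w_\star$, which proves the claim. Hence $\mathbb E\operatorname{Var}_\pi F\ge v^\top Q_1v/18$, and the first term in (8) gives the bound with $a=s$. ∎

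**Proof of Lemma A.6.** Let $B=\hat R+\zeta_j$ and $\epsilon=\epsilon_j$, and let $S^*$ be a true optimal set. Scores decrease in the level, so
$$\sum_{i\in S^*}w_i(B)\ge R^*\ge B+\zeta_0.$$
By Lemma A.2(c), the active items of $S^*$ have total true score at least $B$. In particular, $S$ is nonempty.

The same lemma gives $w_i(B)\le e^{\langle\delta,\bar z\rangle}\hat w_ie^{\gamma_i}$ for active $i\ne\star$. For item $\star$ it gives
$$w_\star(B)\le e^{\langle\delta,\bar z\rangle}\,\hat w_\star\big(e^{\gamma_\star}+2\langle\delta,y_\star\rangle^2\big).$$
By the choice of $S'$,
$$Be^{-\langle\delta,\bar z\rangle}\le\sum_{i\in S}\hat w_{i'}e^{\gamma_{i'}}+2\hat w_\star\langle\delta,y_\star\rangle^2.$$
Now use $e^{-x}\ge1-x$, $e^{\gamma}\le1+2\gamma$ and $\hat w_{i'}\le\hat w_i\le\pi_iB$. After dividing by $B$,
$$\epsilon\le\langle\delta,\bar z\rangle+2\sum_{i\in S}\pi_i\gamma_{i'}+2\pi_\star\langle\delta,y_\star\rangle^2.\tag{10}$$
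By Lemma A.2(a,b), the right side is below $1/4$. So the level is admissible.

Let $E_0=\delta^\top Q_0\delta$, $E_1=\rho^2\operatorname{tr}(V_t^{-1}Q_1)$ and $E=E_0+E_1$. The definitions and Jensen's inequality give
$$\langle\delta,\bar z\rangle\le\sqrt{E_0},\qquad\pi_\star\langle\delta,y_\star\rangle^2\le E_0/\epsilon,\qquad\sum_{i\in S}\pi_i\gamma_{i'}\le\sqrt{E_1}+E_1/\epsilon.$$
So (10) gives $\epsilon\le3\sqrt E+2E/\epsilon$, which forces $E\ge\epsilon^2/16$. ∎

## B Proof of Theorem 4.2 (Small Catalogs)

The fixed-design argument below follows Li et al. (2017), Jun et al. (2021) and Zhang et al. (2026). The new ingredients are the probes and the restriction to offers of small revenue variance.

### B.1 The policy

Run steps 1 and 2 of Algorithm 2 with $\eta$ replaced by $\eta/(C_1d\iota)$, for a large constant $C_1$. Apply (4) only after probes. In other rounds, set $\tilde\theta_{t+1}=\hat\theta_t$ and $V_{t+1}=V_t$. Lemmas A.2(a) and A.4 remain valid, so probes cost at most $C\Lambda^5\iota^2Ad^4/L_0$.

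In a selling round, call an offer *regular* if:

- its prices lie in $[0,3M^2]$;
- its estimated utilities lie in $[-5\Lambda,5\Lambda]$;
- its revenue has variance at most $v=6\Lambda A/L_0^2$ under $\hat q$.

By Lemma A.2(a), the vectors of a regular offer have width at most $\varepsilon=1/(C_1d\iota)$, in this round and all later rounds. Write $J_t(o)=\operatorname{Cov}_{\hat q}(Z)$ for its covariance matrix.

In a good round, some regular offer has regret at most $1/(L_0T)$. To see this, remove from the true optimum the items with utility below $-4\Lambda$. Argue as in Lemma A.2(b) and as for the greedy offer in Lemma A.3, with true parameters. The loss is at most $K/(L_0M^4)$, the remaining utilities lie in $[-4\Lambda,4\Lambda]$, and $q_0R^*\le1/L_0$. The revenue variance is thus at most $q_0R^{*2}+L_0^{-2}\le v/2$. Lemmas A.2(a) and A.1 show that this offer is regular.

Let $\bar R=2\Lambda A/L_0$. Keep sets of rounds $\Psi_k$, initially empty, for layers $k=1,\dots,\lceil\log_2T\rceil+1$. In round $t$, layer $k$ uses the minimizer $\theta^k$ of
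$$\mathcal L(\theta)=\frac{\|\theta-\hat\theta_t\|_{V_t}^2}{2\rho^2}-\sum_{r\in\Psi_k}\log q_{i_r}(o_r;\theta),$$
and the radius
$$\operatorname{rad}_k(o)=C_2\sqrt{v\,\iota\operatorname{tr}(G^{-1}J_t(o))},\qquad G=V_t/\rho^2+\sum_{r\in\Psi_k}J_r(o_r).$$

Start at layer $1$ with all regular offers. If a surviving offer has radius above $2^{-k}\bar R$, play it and add $t$ to $\Psi_k$. Otherwise, discard the offers whose revenue under $\theta^k$ is more than $2^{1-k}\bar R$ below that of the best survivor, and move to the next layer. After the last layer, play any survivor.

### B.2 The radii are valid

Generate choices from independent arrays of random variables, one for probes and one for each layer. Condition on the arrays for probes and for layers below $k$, and suppose all rounds are good. This fixes $\hat\theta_t$, $V_t$, $\Psi_k$ and the offers in $\Psi_k$. The choices in $\Psi_k$ remain independent.

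Let $G_*=\nabla^2\mathcal L(\theta^*)$. By Lemma A.1, it is within a factor $2$ of $G$. The vector $\xi=G_*^{-1/2}\nabla\mathcal L(\theta^*)$ is a fixed vector of norm at most $1$, plus independent centered vectors of norm at most $2\varepsilon$ with total covariance at most $I$. By Bernstein's inequality, its component in any fixed unit direction is at most $C\sqrt\iota$ in absolute value, except with probability $(NM)^{-10}$.

Let $\mathcal E_{ij}$ be the span of all the vectors $z_{ti}(p)$ and $z_{tj}(p)$. It has dimension at most $4$. Apply the bound to orthonormal bases of $\mathbb R^{2d}$ and of each $G_*^{-1/2}\mathcal E_{ij}$, for all rounds and layers. The total failure probability is at most $1/M$.

We then have $\|\xi\|\le b$, where $b=C\sqrt{d\iota}\ge1$. Choose $C_1$ so that $b^2\varepsilon\le1/100$. On the ball $\|\theta-\theta^*\|_{G_*}\le4b$, the utilities of past and present regular offers move by at most $4b\varepsilon$. So on this ball $\nabla^2\mathcal L$ is within a factor $e^{8b\varepsilon}$ of $G_*$.

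On the boundary of the ball, $\mathcal L-\mathcal L(\theta^*)\ge-4b^2+7b^2>0$. Hence $\theta^k$ lies inside, and its first-order condition gives
$$\big\|G_*^{1/2}(\theta^k-\theta^*)+\xi\big\|\le4b\,(e^{8b\varepsilon}-1)\le1.$$
Therefore $|\langle z,\theta^k-\theta^*\rangle|\le C\sqrt\iota\,\|z\|_{G^{-1}}$ for all $z\in\mathcal E_{ij}$. Since $J_t(o)=\frac12\sum_{i,j}\hat q_i\hat q_j(Z_i-Z_j)^{\otimes2}$,
$$\|\theta^k-\theta^*\|^2_{J_t(o)}\le C\iota\operatorname{tr}(G^{-1}J_t(o)).$$
For large $C_2$, Lemma A.1 now bounds the revenue error of every regular offer by its radius.

### B.3 Summing the regret

When the radii are valid, the best regular offer is never discarded. An offer that reaches layer $k$ earns within $8\cdot2^{-k}\bar R$ of it. If the offer is played there, this gap is at most eight times its radius.

After each round in $\Psi_k$, the matrix $G$ grows by at least $J_t(o_t)$. The determinant argument of Lemma A.4 gives $\sum_{t\in\Psi_k}\operatorname{tr}(G^{-1}J_t(o_t))\le Cd\Lambda$. There are $O(\Lambda)$ layers, so by Cauchy–Schwarz the radii of the played offers sum to at most
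$$C\sqrt{v\iota Td\Lambda^2}\le C\Lambda^{3/2}\sqrt{dAT\iota}/L_0.$$
The rounds that pass all layers, the restriction to regular offers and the failure events add at most $C\bar R$. ∎

## C Proof of Theorem 4.3

We measure prices in units of $1/L_0$. In these units all sensitivities below equal $1$ or $2$. Each catalog contains $K$ copies of every product.

### C.1 Low regret implies few lost sales

Let $r_i$ be the optimal revenue from $K$ copies of item $i$. By Proposition 3.1, $R^*=\max_ir_i$ and
$$\alpha_i=1+\beta_ir_i+\log(\beta_ir_i/K),\qquad\frac{\partial r_i}{\partial\alpha_i}=\frac{r_i}{1+\beta_ir_i}.\tag{11}$$

**Lemma C.1.** For any offer, let $Y=\sum_{i\in S}q_i/\beta_i$. Then
$$R^*-R(o)\ge\big(\sqrt Y-\sqrt{q_0R^*}\big)^2+\sum_{i\in S}q_i(R^*-r_i).$$

*Proof.* Put $Y_i=q_i/\beta_i$. Substituting (11) into $p_i=(\alpha_i-\log(q_i/q_0))/\beta_i$ gives
$$R^*-R(o)=\sum_{i\in S}q_i(R^*-r_i)+q_0R^*-Y+\sum_{i\in S}Y_i\log\frac{KY_i}{q_0r_i}.$$
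Since $r_i\le R^*$ and $|S|\le K$, the log-sum inequality bounds the last sum below by $Y\log(Y/(q_0R^*))$. Finally, $Y\log(Y/X)-Y+X\ge(\sqrt Y-\sqrt X)^2$. ∎

Since $Y\le1-q_0$, the lemma gives $q_0R^*\le2(1-q_0)+2(R^*-R(o))$.

We use two families of instances, each indexed by $\tau\in\{\pm1\}^m$. We may assume that the regret is at most $T/16$ on every member. Otherwise $T\ge d\sqrt{AT}$ already gives the claim. If $R^*\ge r_0\ge1/4$ in every round, then $\mathbb E\sum_tq_{t0}\le\frac{17T/8}{2+r_0}$. Hence
$$\mathbb E[\text{number of sales}]\ge T/18,\qquad\mathbb E\sum_tq_{t0}\le3T/r_0.\tag{12}$$

In each family we define observable counts $n_j^+,n_j^-\in[0,n]$ such that the regret under $\tau$ is at least $g\sum_j\mathbb E_\tau n_j^{-\tau_j}$. Let $\mathrm{KL}_{\tau,j}$ be the divergence from the law of the history under $\tau$ to its law with $\tau_j$ flipped. Pair these two instances and apply Pinsker's inequality. The regret averaged over $\tau$ is then at least
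$$\frac g2\,\operatorname*{avg}_\tau\sum_{j=1}^m\Big(\mathbb E_\tau[n_j^++n_j^-]-n\sqrt{\mathrm{KL}_{\tau,j}/2}\Big).\tag{13}$$
Below, $c_0$ is a sufficiently small absolute constant.

### C.2 Parts (a) and (b)

Let $m=d-1$. For each $\varsigma\in\{\pm1\}^m$ there is a product with features $(1,\varsigma/\sqrt m)/\sqrt2$. In the original units, take
$$\phi^*=\sqrt2L_0e_1,\qquad\psi^*=\sqrt2\,\big(A/4,\ \Delta\tau/\sqrt m\big),\qquad\Delta\le c_0.$$
Then $\alpha_\varsigma=A/4+\Delta\langle\varsigma,\tau\rangle/m\in[0,A/2]$, and Assumption 2.1 holds.

By (11), $r_\varsigma\ge\max\{1/4,\alpha_\varsigma/2\}$, and $\partial r/\partial\alpha\ge1/5$ for $\alpha\ge0$. So (12) holds with $r_0=\max\{1/4,A/8\}$. Let $n_j^\pm$ count the sales of products with $\varsigma_j=\pm1$. By Lemma C.1, we may take $g=2\Delta/(5m)$ and $n=T$.

Flipping $\tau_j$ changes each item's utility by $\pm2\Delta/m$. By Lemma A.1, the divergence in one round is at most $4\Delta^2/m^2$. If $K=1$, it is at most $4q_0\Delta^2/m^2$. Hence
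$$\mathrm{KL}_{\tau,j}\le4\chi T\Delta^2/m^2,$$
where we may take $\chi=1$ for any $K$, and $\chi=24/A$ for $K=1$ by (12).

Choose $\Delta=c_0m/\sqrt{\chi T}$. This is at most $c_0$ because $T\ge d^2A$. Then (13) is at least $c\Delta T\ge c\,d\sqrt{T/\chi}$, which proves (a) and (b).

### C.3 Part (c)

Let $m=d-2$, and let buyers cycle through $m$ types. There are two products. For type $j$, product $k\in\{1,2\}$ has features $(e_k+e_{2+j})/\sqrt2$. Put
$$r=A/16\ge4\log(eK),\qquad a_k=1+kr+\log(kr/K)\in[5,2kr].$$
In the original units, take
$$\phi^*=\sqrt2L_0\,(1,2,0,\dots,0),\qquad\psi^*=\sqrt2\,(a_1,a_2,\Delta\tau),\qquad\Delta=c_0\sqrt{mA/T}.$$
Then $m\Delta^2\le c_0^2$ and $\|\theta^*\|^2\le\frac{25}{32}W^2+2c_0^2\le W^2$. So Assumption 2.1 holds.

For type $j$, product $k$ has sensitivity $k$ and base utility $a_k+\Delta\tau_j$. At $\Delta=0$, equation (11) gives $r_1=r_2=r$. Over the whole range of the shift, $r_k\ge r-1\ge3$. The derivative in (11) is therefore at least $3/4$ for product 1 and at most $1/2$ for product 2. So product 1 is better by at least $\Delta/4$ if $\tau_j=1$, and product 2 is better by at least $\Delta/4$ if $\tau_j=-1$.

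Let $n_j^+$ and $n_j^-$ count the sales to type $j$ of products 1 and 2. We may take $g=\Delta/4$, $n=2T/m$ and $r_0=A/32$.

Flipping $\tau_j$ shifts all item utilities of type $j$ by the same amount, of size $2\Delta$. By Lemma A.1 and (12),
$$\sum_j\mathrm{KL}_{\tau,j}\le4\Delta^2\,\mathbb E\sum_tq_{t0}\le384\,c_0^2\,m.$$
By Cauchy–Schwarz, the sum in (13) is at least $T/18-28c_0T$. The regret is therefore at least $c\Delta T\ge c\sqrt{dAT}$. Returning to the original units divides all three bounds by $L_0$. ∎

## D Proof of Theorem 4.4

Let $N=\lfloor e^{(d-1)/16}\rfloor$. By Hoeffding's inequality for random sign vectors, there are unit vectors $b_1,\dots,b_N\in\mathbb R^{d-1}$ with pairwise inner products at most $1/2$. Item $i$ has features $(1,b_i)/\sqrt2$ in every round. Instance $j\in[N]$ has
$$\psi^*=0,\qquad\phi^*=\sqrt2\,\big(L_0+W/4,\ -Wb_j/4\big).$$
Then $\|\theta^*\|\le W$, $\beta_j=L_0$, and $\beta_i\ge L_0+W/8$ for $i\ne j$. Offering item $j$ at price $1/L_0$ shows that $R^*\ge1/(4L_0)$.

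Put $\varepsilon=e^{-Wp_{\min}/8}\le1/(8KT)$. Consider an offer that omits $j$ and has all prices at least $p_{\min}$. It makes a sale with probability at most $K\varepsilon$. Since $Wp_{\min}/8>1$, its revenue is at most $Kp_{\min}\varepsilon\le1/(32L_0)$.

Let $\mathbb P_0$ be the law of the offered sets $S_t$ when no buyer ever purchases. Under instance $j$, consider the event that all prices are at least $p_{\min}$ and that, in some round, item $j$ is offered or a sale occurs. Splitting according to the first such round bounds its probability by
$$\sum_{t=1}^T\big(\mathbb P_0(j\in S_t)+K\varepsilon\big).$$
The average of this bound over $j$ is at most $KT(1/N+\varepsilon)\le1/4$.

So for some $j$, with probability at least $1/4$, all prices are at least $p_{\min}$ and item $j$ is never offered. On that instance,
$$\mathcal R_T\ge\frac T4\Big(\frac1{4L_0}-\frac1{32L_0}\Big)\ge\frac T{20L_0}.\qquad∎$$

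**Remark D.1.** Keep the same features, and take $\phi^*=\sqrt2L_0e_1$ and $\psi^*=\sqrt2\,(-W/4,\ Wb_j/4)$. Then $\alpha_j=0$, and $\alpha_i\le-W/8$ for $i\ne j$. At nonnegative prices, an offer without $j$ sells with probability at most $Ke^{-W/8}$ and earns at most $Ke^{-W/8}/(eL_0)$. The same argument shows that any policy restricted to nonnegative prices has regret $\Omega(T/L_0)$ as long as $8KT\le\exp(\min\{(d-1)/16,\,W/8\})$.
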